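# Counterexamples to global convergence for kinetic optimization with binary and small-batch interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Boltzmann equation of kinetic based optimization when only the microscopic best estimate is used, and its analogue for batches of any fixed size. The noise is Gaussian, and the drift and noise strengths satisfy $\sigma>0$ and $\lambda^2+\kappa\sigma^2<\lambda$, with $\kappa=1$ for anisotropic and $\kappa=d$ for isotropic noise. Given such parameters, a dimension $d$, and an initial density from a class containing all nondegenerate Gaussians, we construct a smooth objective with a unique global minimizer on which the method fails. For every inverse temperature $\beta\ge1$, constant or not, the mass near the minimizer stays arbitrarily small for all time and the variance does not tend to zero. For $d\ge2$ and $\beta=\infty$, the same happens on an explicit double well whose global well is a narrow convex quartic. If that well is quadratic with large condition number $\Lambda$, the failure lasts at least until time $\exp(\Lambda^{1/6})$.

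## 1 Introduction

Consensus based optimization (CBO) is a gradient-free particle method for the problem
$$v^\star\in\operatorname*{argmin}_{v\in\mathbb R^d}\mathcal E(v),$$
in which particles drift towards a Gibbs-weighted mean of the swarm [12, 5, 6]. Unlike most metaheuristics, it has a global convergence theory. Fornasier, Klock and Riedl [9] treat objectives with a unique, well separated minimizer and at least polynomial growth around it. They assume that this minimizer lies in the initial support and that the drift dominates the noise. The mean-field dynamics then reaches any prescribed accuracy once the inverse temperature is large, at an exponential rate that does not depend on the objective. Related results cover kinetic and genetic variants [1, 3, 4] and evolution strategies [8]. All of them use Gibbs weights normalized over the whole population.

Implementations often compute the weighted mean within a small random batch instead [6]. Benfenati, Borghi and Pareschi [2] modelled batches of size two by a Boltzmann equation, under the name kinetic based optimization (KBO). For the rule that uses only the interacting pair, they prove consensus when
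$$\lambda^2+\kappa\sigma^2<\lambda\,e^{-\beta(\sup\mathcal E-\inf\mathcal E)},\tag{1.1}$$
and near-optimality of the limit when the initial variance is also small [2, Corollary 3.1, Theorem 4.1]. Accuracy requires large $\beta$, so (1.1) forces $\lambda$ and $\sigma$ to be exponentially small. Their experiments nevertheless succeed with $\beta=5\cdot10^6$ and moderate $\lambda,\sigma$. For finite swarms with random batches and small noise, Ko, Ha, Jin and Kim [11] prove consensus and raise the question whether the limit is optimal.

This suggests that the exponential in (1.1) might be an artefact, and that a theorem like that of [9] might hold for pairs. We show that both expectations are false, for pairs and for every fixed batch size. We take Gaussian noise and any parameters with $\sigma>0$ that satisfy (1.1) without the exponential. The initial density has exponential tails and is bounded below on two fixed balls. It may be a Gaussian centred at $v^\star$.

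* Theorem 4.1 gives a smooth objective, depending on these data, for which the swarm is trapped forever near a local minimizer and never reaches consensus. One objective works for all cooling schedules $\beta(t)\in[1,\infty]$.
* Theorem 4.2 shows that for $d\ge2$ and $\beta=\infty$ two wells suffice, the global one being a narrow convex quartic. A narrow quadratic well gives trapping for a time exponential in a power of its condition number.

On the same objectives, with the same parameters and data, the rule based on the whole population approaches $v^\star$ exponentially fast in the low-temperature limit (Remark 4.2). To our knowledge, no such separation was known.

The failure is not a failure to discover the global well, which always holds a positive fraction of the particles. The well is thin, so when two of its occupants meet, the noise usually throws one out. Meanwhile, collisions between the occupants and the rest of the swarm keep refilling the well evenly, which prevents a cluster from forming inside it. This balance recalls Eigen's error threshold [7] and the non-condensed phase of Kingman's model [10]. There, as in Rudolph's non-convergence theorem for genetic algorithms [13], mutation acts at a fixed strength. Here the noise vanishes at consensus, and we must prove that the dynamics sustains it.

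Section 2 sets up the model. Section 3 describes the swarm as long as the global well holds little mass. Section 4 constructs wells for which this mass stays small, and Section 5 concludes.

## 2 The kinetic model

### 2.1 The interaction process

Fix $d\ge1$ and a batch size $M\ge2$. For a batch $v^1,\dots,v^M\in\mathbb R^d$, the microscopic best estimate is
$$\bar v=\sum_{j=1}^M\omega_jv^j,\qquad \omega_j=\frac{e^{-\beta\mathcal E(v^j)}}{\sum_l e^{-\beta\mathcal E(v^l)}}.$$
For $\beta=\infty$ the weights are uniform on the best members. The particle $v=v^1$ moves to
$$v'=v+\lambda(\bar v-v)+\sigma D(\bar v-v)\xi,\qquad \xi\sim\mathcal N(0,I_d).\tag{2.1}$$
The noise is either isotropic, with $D(x)=|x|I_d$ and $\kappa=d$, or anisotropic, with $D(x)=\operatorname{diag}(x)$ and $\kappa=1$. Throughout we assume
$$\sigma>0,\qquad \mu:=\lambda-\lambda^2-\kappa\sigma^2>0.\tag{2.2}$$
Every pair $(\lambda,\sigma)$ with $\sigma>0$ that satisfies (1.1) for some $\beta$ and $\mathcal E$ satisfies (2.2).

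### 2.2 The Boltzmann equation

Let the members of the batch be independent with law $f_t$. We write $\mathbb E,\mathbb P$ for averages over batch and noise, and $\langle\cdot\rangle$ for the average over the noise alone. The equation is
$$\frac{d}{dt}\int\phi\,df_t=\mathbb E\,[\phi(v')-\phi(v)].\tag{2.3}$$
For $M=2$ this is the model of [2, Sections 3.1 and 4.1]. We allow $\beta$ to be any measurable function of time.

The law of $v'$ depends on $f_t$ in a Lipschitz way in total variation. Picard iteration therefore gives a unique global solution, and $f_t\ge e^{-t}f_0$. Equation (2.3) holds, for almost every $t$, for bounded Borel $\phi$. It also holds for $f_0$-integrable $\phi\ge0$ with $\langle\phi(v')\rangle\le C\sum_j\phi(v^j)$.

Given the batch, each coordinate of $v'$ is either unchanged or an independent nondegenerate Gaussian. Hence $f_t$ has a density if $f_0$ does, and we identify measures with their densities. We define the gain term by
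$$G_t(A)=\mathbb P(v'\in A,\ \bar v\ne v),$$
so that $\partial_tf_t\ge G_t-f_t$.

### 2.3 Objectives and initial data

Set $a=(1,\dots,1)$ and $n=a/\sqrt d$, and consider
$$U=B(0,\tfrac14),\qquad R=B(a,\tfrac12),\qquad \mathcal E_0(v)=2-e^{-|v-a|^2},$$
where balls are open. Our objectives are obtained from $\mathcal E_0$ by digging a well inside $U$.

**Assumption 2.1.** The function $\mathcal E\ge0$ is continuous and equals $\mathcal E_0$ outside a Borel set $W\subset U$.

For $K\ge1$, let $\mathcal F_K$ be the set of probability densities with
$$f_0(v)\le Ke^{-|v|}\ \text{ on }\mathbb R^d,\qquad f_0\ge 1/K\ \text{ on }U\cup R.$$
Every nondegenerate Gaussian, and the uniform density on $[-2,2]^d$, belongs to some $\mathcal F_K$. With $m(t)$ the mean of $f_t$, we put
$$V(t)=\frac12\int|v-m(t)|^2df_t,\qquad J(t)=\int|v-a|^2df_t,\qquad P(t)=f_t(W).$$
Thus $J=|m-a|^2+2V$.

Positive constants $c,C$ may depend on $d,M,\lambda,\sigma,K$ and on the tolerance $\eta$ introduced below. They never depend on $W$, $\mathcal E$, $\beta$, the time horizon, or the choice of $f_0\in\mathcal F_K$.

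## 3 Main properties of the dynamics

### 3.1 Concentration near the local minimum

As long as the well is nearly empty, the swarm moves to $a$ and stays there. This needs proof, because the particles in the well pull on the others for an unlimited time.

**Proposition 3.1.** *Let $K\ge1$ and $0<\eta\le1/16$. There are positive constants $\varepsilon_0,\beta_0,T_0$ with the following property. Suppose that Assumption 2.1 holds, $f_0\in\mathcal F_K$, and $\beta(t)\ge\beta_0$, $P(t)\le\varepsilon_0$ on $[0,T]$. Then for $0\le s\le t\le T$,*
$$J(t)\le C,\qquad f_t(R)\ge c,\qquad \int_s^tV\le C+C\int_s^tP,\tag{3.1}$$
*and for $T_0\le t\le T$,*
$$J(t)\le\eta,\qquad f_t(R^c)\le\min\{4\eta,\,32V(t)\}.\tag{3.2}$$

The proof uses two auxiliary results, both under Assumption 2.1.

**Lemma 3.1.** *We have $J'\le-\mu V+CP(1+J)$.*

*Proof.* From (2.1),
$$\langle|v'-a|^2\rangle-|v-a|^2=\lambda\big(|\bar v-a|^2-|v-a|^2\big)-\mu|\bar v-v|^2.\tag{3.3}$$
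By exchangeability, $4V=\mathbb E|v^1-v^2|^2\le4\,\mathbb E|\bar v-v|^2$. Also by exchangeability, we may replace $|v-a|^2$ by $\frac1M\sum_j|v^j-a|^2$ in the expectation of the right-hand side.

If no member lies in $W$, the weights decrease with $|v^j-a|$. Jensen's inequality and Chebyshev's sum inequality then give
$$|\bar v-a|^2\le\sum_j\omega_j|v^j-a|^2\le\frac1M\sum_j|v^j-a|^2.$$
Otherwise we use $|\bar v-a|^2\le\sum_j|v^j-a|^2$. The expectation of this sum on the event that some member lies in $W$ is at most $CP(1+J)$. ∎

**Lemma 3.2.** *We have $G_t\ge c\,P f_t(R)^{M-1}$ on $U\cup R$.*

*Moreover, let $\phi\ge0$ be Lipschitz and vanish outside $A\subset U\cup R$. Let $A'\supset W$ and $\Delta>0$ be such that $\mathcal E(y)\ge\mathcal E(x)+\Delta$ for all $x\in A$, $y\notin A'$. If $Me^{-\beta\Delta}\le1/8$, then $u=\int\phi\,df_t$ satisfies*
$$u'\ge c\,Pf_t(R)^{M-1}\!\int\phi\,dv-Mf_t(A')\,u-C\operatorname{Lip}(\phi)\,e^{-\beta\Delta}(1+J)f_t(A).\tag{3.4}$$

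*Proof.* Let $\Omega$ be the union of the following two disjoint events:

* $v^1\in W$, $\omega_1<7/8$, and all other members lie in $R$;
* $v^2\in W$, $\omega_2\ge7/8$, and all other members lie in $R$.

Exchanging $v^1$ and $v^2$ shows that $\mathbb P(\Omega)=Pf_t(R)^{M-1}$. Coordinates lie in $[-\frac14,\frac14]$ on $U$ and in $[\frac12,\frac32]$ on $R$. So for every $i$ we have $\bar v_i-v_i\ge1/32$ on the first event and $v_i-\bar v_i\ge3/32$ on the second.

Given a batch in $\Omega$, the vector $v'$ is therefore Gaussian, with bounded mean and with coordinate variances bounded above and below. Its density is at least $c$ on $U\cup R$. This proves the first claim.

Let $\Omega_0$ be the event that $v\in A$ and all other members lie outside $A'$. On $\Omega_0$ we have $\omega_j\le e^{-\beta\Delta}$ for $j\ge2$. Hence $\omega_1\ge7/8$, so $\Omega_0$ is disjoint from $\Omega$, and
$$\langle|v'-v|\rangle\le Ce^{-\beta\Delta}\sum_j|v^j-v|.$$
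The contribution of $\Omega_0$ to (2.3) is thus bounded below by the last term of (3.4). The complement contributes at least $\mathbb E[\phi(v');\Omega]-\mathbb E[\phi(v);\Omega_0^c]$, which gives the first two terms. ∎

*Proof of Proposition 3.1.* Put $\delta=\sqrt\eta/8$. We use (3.4) with
$$\phi=(1-|v-a|/\delta)_+,\quad A=B(a,\delta),\quad A'=W\cup B(a,2\delta),\quad \Delta=e^{-\delta^2}-e^{-4\delta^2}.$$
Observe that
$$J\ge\eta/2\quad\Longrightarrow\quad u\le f_t(B(a,2\delta))\le32V/\eta.\tag{3.5}$$
This is trivial if $2V\ge\eta/4$. Otherwise $|m-a|\ge4\delta$, and it follows from Chebyshev's inequality. Similarly, $J\le\eta$ implies $|m-a|\le1/4$, and hence the second inequality in (3.2).

*Arrival.* We will take $\varepsilon_0\le1/T_0$. By Lemma 3.1, both $J$ and $\int V$ are then bounded on $[0,\min\{T,T_0\}]$ by a constant independent of $T_0$.

Suppose that $T\ge T_0$ and $J\ge\eta/2$ on all of $[0,T_0]$. By (3.4) and (3.5),
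$$u'\ge-C(P+V)u-Ce^{-\beta_0\Delta}V.$$
Since $u(0)\ge c$, Grönwall's inequality gives $u\ge c$ on $[0,T_0]$ for large $\beta_0$, with $c$ independent of $T_0$. Then (3.5) yields $\int_0^{T_0}V\ge cT_0$, which is impossible for large $T_0$. We fix such a $T_0$. If $T\geq T_0$, then $J<\eta/2$ at some time in $[0,T_0]$.

*Confinement.* Consider a time interval on which $\eta/2\le J\le\eta$. There $f_t(R)\ge3/4$ and $P\le32V$, so
$$J'\le-\mu V+C_1P,\qquad u'\ge c_1P-C_2(u+e^{-\beta_0\Delta})V.$$
Put $L=C_1/c_1$ and choose $u_*>0$ with $Lu_*\le\eta/4$ and $2LC_2u_*\le\mu$. Increase $\beta_0$ and decrease $\varepsilon_0$ so that $e^{-\beta_0\Delta}\le u_*$ and $C_1\varepsilon_0\le\mu\eta u_*/32$.

The function $J-L\min\{u,u_*\}$ is nonincreasing on the interval. Indeed, where $u<u_*$ its derivative is at most $(-\mu+2LC_2u_*)V\le0$. Almost everywhere on $\{u\ge u_*\}$ its derivative equals $J'$, which is nonpositive by (3.5).

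Thus $J$ increases by at most $\eta/4$ on such an interval, and it cannot cross from $\eta/2$ to $\eta$. This proves (3.2) and the bound on $J$ in (3.1). For $t\le T_0$ we have $f_t(R)\ge e^{-T_0}|R|/K$. The last bound in (3.1) follows by integrating Lemma 3.1. ∎

### 3.2 Persistent inflow into the well

**Corollary 3.1.** *Under the hypotheses of Proposition 3.1, let $\phi:\mathbb R^d\to[0,1]$ be Lipschitz, vanish outside $\{\mathcal E\le1/2\}$, and have integral $I>0$. Suppose also that $\beta(t)$ exceeds a threshold, which depends on $\phi$ only through $\operatorname{Lip}(\phi)/I$. Then on $[0,T]$,*
$$P\ge cI,\qquad G_t\ge cI\ \text{ on }U,\qquad f_t\ge cI\ \text{ on }U,$$
*where $c$ does not depend on $\phi$. In particular $V\ge cI/32$ on $[T_0,T]$.*

*Proof.* Apply (3.4) with $A=\{\mathcal E\le1/2\}\subset W$, $A'=W$ and $\Delta=1/2$. By (3.1), for large $\beta$ we get $u'\ge P(cI-Mu)$. Since $u(0)\ge I/K$, it follows that $P\ge u\ge cI$.

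Lemma 3.2 now bounds $G_t$, and $\partial_tf_t\ge G_t-f_t$ bounds $f_t$. The last claim follows from (3.2). ∎

## 4 Failure of convergence to the global minimum

It remains to find wells that never fill up.

### 4.1 The case of arbitrary cooling schedules

**Theorem 4.1.** *Let $d\ge1$, $M\ge2$, $K\ge1$ and $0<\eta\le1/16$, and assume (2.2). There exist $T_0$ and a function $\mathcal E\in C^\infty(\mathbb R^d)$, bounded together with each of its derivatives and with unique global minimum $\mathcal E(0)=0$, such that the following holds. For every $f_0\in\mathcal F_K$ and every measurable $\beta:[0,\infty)\to[1,\infty]$, the solution of (2.3) satisfies*
$$\sup_{t\ge0}f_t(\{\mathcal E<1\})\le\eta,\qquad \sup_{t\ge T_0}J(t)\le\eta,\qquad \inf_{t\ge T_0}V(t)>0.$$
*Moreover, $\mathcal E(m(t))\ge1$ for all $t\ge T_0$.*

At finite $\beta$, a particle makes many small moves over which we have little control. We handle them with test functions that no move can increase by much on average. Let $0<\ell\le1$, $0<w<1$ and $0<\theta\le1/2$, and let $Z\subset\mathbb R$ be a nonempty set whose points are at least $\ell$ apart. The *test function of type* $(Z,\ell,w,\theta)$ is
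$$\phi(v)=\min\Big\{1,\Big(\frac{w\ell}{\rho(v)}\Big)^{\theta}\Big\},\qquad \rho(v)=\min\{\ell,\operatorname{dist}(n\cdot v,Z)\}.$$

**Lemma 4.1.** *There is $C_0\ge1$, independent of $(Z,\ell,w,\theta)$, such that*

1. *$\langle\phi(v')\rangle\le(1+C_0\theta)\phi(v)$ for every batch;*
2. *$\langle\phi(v')\rangle\le C_0w^\theta$ if $|\bar v-v|\ge\ell$;*
3. *$\int\phi\,df_0\le C_0w^\theta$ for $f_0\in\mathcal F_K$.*

*Proof.* We may assume $\bar v\ne v$. For both kinds of noise,
$$n\cdot v'=n\cdot v+\tau(b+\zeta),\qquad \tau=\sigma\sqrt{\kappa/d}\;|\bar v-v|,$$
with $|b|\le C$ and $\zeta$ standard normal. The density $g$ of $n\cdot v'$ is unimodal and satisfies
$$g(y)\le C\min\{1/\tau,\ \tau/|y-n\cdot v|^2\}.$$
With $\rho_*=\max\{\rho(v),\min\{\tau,\ell\}\}$, we claim that
$$\langle\mathbf 1_{\rho(v')\le\epsilon}\rangle\le C\epsilon/\rho_*\qquad(\epsilon>0).\tag{4.1}$$
It suffices to take $\epsilon\le\rho_*/2$ and to bound $\sum_{z\in Z}g(z+y)$ by $C/\rho_*$ for $|y|\le\epsilon$.

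By unimodality this sum is at most $2\sup g+1/\ell$, which settles the case $\tau\ge\rho(v)$. If $\tau<\rho(v)$, then $\rho_*=\rho(v)$, and the $j$-th point of $Z$ on either side of $n\cdot v$ is at distance at least $j\rho_*$ from it. The sum is then at most $C\sum_j\tau/(j\rho_*)^2\le C/\rho_*$. This proves (4.1).

It follows that $\langle(\rho_*/\rho(v'))^{1/2}\rangle\le C$. By Jensen's inequality,
$$\langle(\rho_*/\rho(v'))^{\theta}\rangle\le C^{2\theta}\le1+2C\theta.$$
This gives part 1 when $\phi(v)<1$, and part 1 is trivial when $\phi(v)=1$. In part 2 we have $\rho_*\ge c\ell$, so the same bound applies.

Under $f_0$, the density of $n\cdot v$ is at most $Ce^{-|y|/2}$. Hence $f_0(\rho\le\epsilon)\le C\epsilon/\ell$, and part 3 follows in the same way. ∎

Write $\mathcal L\phi(v)=\mathbb E[\phi(v')\mid v]-\phi(v)$, and take $\theta=\pi/(2C_0)$ for a number $\pi\in(0,1]$. Part 1 gives
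$$\mathcal L\phi\le\tfrac\pi2\phi\quad\text{everywhere}.\tag{4.2}$$
Since $(1-\pi)(1+\pi/2)\le1-\pi/2$, parts 1 and 2 together give
$$\mathcal L\phi(v)\le-\tfrac\pi2\phi(v)+C_0w^\theta\quad\text{if }\ \mathbb P(|\bar v-v|\ge\ell\mid v)\ge\pi.\tag{4.3}$$

*Proof of Theorem 4.1.* We construct $\mathcal E$ under Assumption 2.1 and prove the claims for $\beta(t)\ge\beta_*$, with some $\beta_*\ge1$. The theorem then holds for $\beta_*\mathcal E$.

*Step 1: the objective.* The well is a nested sequence of combs,
$$S_k=\{|v|<r_k,\ \operatorname{dist}(n\cdot v,\ell_k\mathbb Z)<w_k\ell_k\},\qquad k\ge1,$$
with cores
$$S_k^\circ=\{|v|\le r_k/2,\ \operatorname{dist}(n\cdot v,\ell_k\mathbb Z)\le w_k\ell_k/2\}.$$
Here $r_1=1/8$, $w_k\le1/4$, $\ell_k\le r_k/64$ and $r_{k+1}=w_k\ell_k/2$. Thus $S_{k+1}\subset S_k^\circ$ and $r_k\to0$.

Choose smooth $\chi_k:\mathbb R^d\to[0,1]$ equal to $1$ on $S_k^\circ$ and to $0$ outside $S_k$. Choose $e_k>0$ with $e_k\|1-\chi_k\|_{C^k}\le2^{-k}$, and set
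$$\mathcal E=(1-\chi_1)\mathcal E_0+\chi_1\sum_{k\ge2}e_k(1-\chi_k),\qquad W=S_1.$$
This function is smooth, has bounded derivatives, and vanishes only at $0$. Since $\sum_{k\ge2}e_k\le1/2\le\mathcal E_0$, we have $\mathcal E\le1/2$ on $S_1^\circ$ and
$$\mathcal E(y)\le\sum_{j>k}e_j\le\mathcal E(x)\qquad\text{for }y\in S_k^\circ,\ x\notin S_{k+1}.\tag{4.4}$$

*Step 2: the scales.* Take $\varepsilon_0$ from Proposition 3.1, and suppose that
$$P\le\varepsilon_0\quad\text{on a bounded interval }[0,T].\tag{4.5}$$
Each of the balls $B_k^\pm=B(\pm r_kn/4,\,r_k/8)$ meets $S_k^\circ$ in volume at least $cw_kr_k^d$. To see this, inscribe in the ball a cylinder with axis $n$, height $r_k/8$ and radius $r_k/16$.

Apply Corollary 3.1 to a function supported in $S_1^\circ$ with integral at least $cw_1$. For $\beta_*$ large, it gives
$$f_t(B_k^\pm\cap S_k^\circ)\ge c_*w_1w_kr_k^d\qquad(k\ge1,\ t\le T).\tag{4.6}$$
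The constant $c_*$ does not depend on the sequences $w_k,\ell_k$. Only $\beta_*$ does.

Let $\pi_0\in(0,1]$ be the lower bound for $f_t(R)^{M-1}$ given by (3.1). Put
$$\varepsilon_k=\tfrac12\min\{\varepsilon_0,\eta\}\,16^{1-k}\quad(k\ge1),\qquad \theta_k=\pi_k/(2C_0)\quad(k\ge0).$$
For $k=1,2,\dots$ we first choose $w_k$, then define $\pi_k$, and then choose $\ell_k$, so that
$$C_0w_k^{\theta_{k-1}}\le\frac{\pi_{k-1}\varepsilon_k^2}{64},\qquad \pi_k=\min\{2^{-k},(c_*w_1w_kr_k^d)^{M-1}\},\qquad C_0\Big(\frac{32\ell_k}{r_k}\Big)^{\theta_k}\le\frac{\pi_k\varepsilon_k}{16}.\tag{4.7}$$
The last choice is possible because $\pi_k$ does not depend on $\ell_k$.

For $k\ge1$ we have
$$\mathbb P(|\bar v-v|\ge r_k/16\mid v)\ge\pi_k\qquad\text{if }v\notin S_{k+1}.\tag{4.8}$$
Indeed, one of the balls $B_k^\pm$ is at distance at least $r_k/8$ from $v$. By (4.6), with probability at least $\pi_k$ all partners of $v$ lie in the intersection of that ball with $S_k^\circ$. In that case $\omega_1\le1/2$ by (4.4), and $\bar v-v=(1-\omega_1)(y-v)$ for some $y$ in the ball.

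The same argument with partners in $R$, where $n\cdot y\ge1/2$, gives
$$\mathbb P(|\bar v-v|\ge1/8\mid v)\ge\pi_0\qquad\text{if }v\notin S_1,\ n\cdot v\le1/4.\tag{4.9}$$

Write $p_k=f_t(S_k)$. In the next two steps we prove, for $k\ge1$,
$$p_{k+1}\le\varepsilon_{k+1}\ \text{ on }[0,T]\quad\Longrightarrow\quad p_k\le\varepsilon_k\ \text{ on }[0,T].\tag{4.10}$$

*Step 3: no thin slab holds much mass.* Fix $z\in\mathbb R$. Let $\phi$ be of type $(\{z\},\,r_k/16,\,32\ell_k/r_k,\,\theta_k)$, and put $u=\int\phi\,df_t$. We use (4.3) and (4.8) outside $S_{k+1}$, and (4.2) inside. With (4.7) this gives
$$u'\le-\frac{\pi_k}2u+\pi_kp_{k+1}+\frac{\pi_k\varepsilon_k}{16}\le-\frac{\pi_k}2\Big(u-\frac{\varepsilon_k}4\Big).$$
By Lemma 4.1, $u(0)\le\varepsilon_k/16$. Since $\phi=1$ where $|n\cdot v-z|\le2\ell_k$, we obtain
$$f_t(\{|n\cdot v-z|\le2\ell_k\})\le\varepsilon_k/4\qquad(z\in\mathbb R,\ t\le T).\tag{4.11}$$

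*Step 4: the occupants of $S_k$ expel each other.* Let $\phi_k$ be of type $(Z_k,\ell_k,w_k,\theta_{k-1})$, where $Z_k=\ell_k\mathbb Z\cap[-r_k-\ell_k,\,r_k+\ell_k]$. Then $\phi_k=1$ on $S_k$, so $u_k=\int\phi_k\,df_t\ge p_k$.

The inequality in (4.3), with $\pi=\pi_{k-1}$, holds for all $v\notin S_k$. For $k\ge2$ this follows from (4.8) at level $k-1$. For $k=1$ it follows from (4.9), unless $n\cdot v>1/4$. In that case $\phi_1(v)=w_1^{\theta_0}$, and it follows from (4.2).

For $v\in S_k$, the bound $\phi_k\le1$ and part 2 of Lemma 4.1 give
$$\mathcal L\phi_k(v)\le-\mathbb P(|\bar v-v|\ge\ell_k\mid v)+C_0w_k^{\theta_{k-1}}.$$
By (4.11), with probability at least $p_k(p_k-\varepsilon_k/4)_+$ both $v^1$ and $v^2$ lie in $S_k$ and $|v^1-v^2|>2\ell_k$. One of the two is then at distance at least $\ell_k$ from $\bar v$. By exchangeability,
$$u_k'\le-\frac{\pi_{k-1}}2(u_k-p_k)-\frac12p_k\Big(p_k-\frac{\varepsilon_k}4\Big)_++\frac{\pi_{k-1}\varepsilon_k^2}{64}.$$

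Suppose $u_k\ge\varepsilon_k$. If $p_k\le\varepsilon_k/2$, the first term is at most $-\pi_{k-1}\varepsilon_k/4$. Otherwise the second term is at most $-\varepsilon_k^2/16$. In both cases $u_k'<0$. Since $u_k(0)\le\varepsilon_k/64$ by Lemma 4.1 and (4.7), this proves (4.10).

*Step 5: conclusion.* By (4.2) alone,
$$p_k(t)\le u_k(t)\le e^{\pi_{k-1}T/2}\varepsilon_k/64\qquad(t\le T).$$
As $\pi_k\to0$, we have $p_k\le\varepsilon_k$ on $[0,T]$ for all large $k$. Downward induction with (4.10) gives $P=p_1\le\varepsilon_1$ on $[0,T]$.

So (4.5) implies the stronger bound $P\le\varepsilon_1<\varepsilon_0$. Since $P$ is continuous and $P(0)\le u_1(0)<\varepsilon_1$, we conclude that $P\le\varepsilon_1\le\eta$ for all time.

The first claim of the theorem follows because $\{\mathcal E<1\}\subset W$. The other two follow from Proposition 3.1 and Corollary 3.1. Finally, for $t\ge T_0$ the mean $m(t)$ lies in $R$, where $\mathcal E\ge1$. ∎

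**Remark 4.1.** After adding a constant, this objective satisfies all the boundedness and regularity assumptions of [2], and its minimizer lies in the support of $f_0$. The exponential in (1.1) therefore cannot be replaced by any positive constant independent of $\beta$ and $\mathcal E$, even if one only asks for consensus.

### 4.2 The case of a double well

The objective above oscillates on infinitely many scales and is very flat at its minimizer. At zero temperature neither feature is needed. For $q\in\{2,4\}$ and $0<w\le1/8$, set
$$h(v)=|4v|^q+\frac{(n\cdot v)^2}{w^2},\qquad \mathcal E=\min\{\mathcal E_0,2h\},\qquad W=\{h<1\}.\tag{4.12}$$
This objective is bounded and Lipschitz, and it satisfies Assumption 2.1. Its only local minimizers are $0$ and $a$. Near $0$ it is a convex polynomial with $\mathcal E\ge|v|^q$, which is a growth condition of the kind used in [9].

**Theorem 4.2.** *Let $d\ge2$, $M\ge2$, $K\ge1$, $0<\eta\le1/16$ and $\beta=\infty$, and assume (2.2). Put $T_w=\infty$ if $q=4$, and $T_w=\exp(w^{-1/3})$ if $q=2$. There are positive constants $w_0,B,c,T_0$ such that, for the objective (4.12) with $w\le w_0$ and every $f_0\in\mathcal F_K$,*
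$$f_t(\{\mathcal E<1\})\le Bw\qquad\text{for }0\le t<T_w,$$
$$J(t)\le\eta\quad\text{and}\quad V(t)\ge cw\qquad\text{for }T_0\le t<T_w.$$

For $q=2$, the Hessian at $0$ has condition number $\Lambda=1+1/(16w^2)\le w^{-2}$. Hence $T_w\ge\exp(\Lambda^{1/6})$.

We first estimate the collision kernel. For almost every $(x,y)$, the vector $x'=x+\lambda(y-x)+\sigma D(y-x)\xi$ has a density $k(x,y;\cdot)$. For $z\in U$ define
$$\psi_z(x)=\prod_{i=1}^d|x_i-z_i|^{-1/2},\qquad \tilde\psi_z=(\psi_z-8^{d/2})_+.$$
Note that $\tilde\psi_z=0$ on $R$.

**Lemma 4.2.** *With $C$ depending only on $d,\lambda,\sigma$, and for all $z\in U$:*

1. *$k(x,y;z)\le C\psi_z(x)\psi_z(y)$ and $\langle\psi_z(x')\rangle\le C\psi_z(x)$;*
2. *if $x\in R$ or $y\in R$, then $k(x,y;z)+\langle\psi_z(x')\rangle\le C$;*
3. *if $x,y\in R$, then $k(x,y;z)+\langle\tilde\psi_z(x')\rangle\le C|x-y|^2$.*

*Proof.* The coordinates $x_i'$ are independent Gaussians. The mean $\hat x_i$ lies between $x_i$ and $y_i$, and the standard deviation $\tau_i$ lies in $[\sigma|x_i-y_i|,\,\sigma|x-y|]$. Therefore
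$$\delta_i:=\tau_i+|\hat x_i-z_i|\ge c\max\{|x_i-z_i|,|y_i-z_i|\}.$$
The density of $x_i'$ at $z_i$ is at most $C/\delta_i$, and $\langle|x_i'-z_i|^{-1/2}\rangle\le C\delta_i^{-1/2}$. Taking products proves part 1. It also proves part 2, where $\delta_i\ge c$ for all $i$.

In part 3 we have $\hat x_i-z_i\ge1/4$. So the density of $x_i'$ on $[z_i-\frac18,z_i+\frac18]$ is at most $C\tau_i^2$. If $\tilde\psi_z(x')>0$, some coordinate of $x'$ lies in its interval. We use the improved bound for that coordinate and the previous bounds for the others. The estimate for $k$ follows in the same way. ∎

*Proof of Theorem 4.2.* The level sets of $\mathcal E$ are Lebesgue null, so $\bar v$ is almost surely the unique best member of the batch. Equation (2.3) becomes
$$\partial_tf_t=G_t-\Gamma_tf_t,\qquad \Gamma_t(z)=1-(1-F_t(z))^{M-1},$$
where $F_t(z)=f_t(\{\mathcal E<\mathcal E(z)\})$. We have
$$F_t\le\Gamma_t\le MF_t,\qquad G_t(z)\le M\iint k(x,y;z)\,df_t(x)\,df_t(y).\tag{4.13}$$
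Put
$$g(t)=\sup_{z\in U}G_t(z),\qquad \Psi(t)=\sup_{z\in U}\int_W\psi_z\,df_t.$$
Lemma 4.2 and Grönwall's inequality give $\int\psi_z\,df_t\le Ce^{Ct}$, uniformly in $z\in U$. Hence $g(t)\le Ce^{Ct}$, and $\Psi$ is locally Lipschitz.

*Step 1: geometry of the well.* For $j\ge0$ set
$$W_j=\{h<2^{-j}\},\qquad r_j=2^{-j/q},\qquad \vartheta_j=2^{-j(1/2-1/q)}.$$
The set $W_j$ is contained in $\{|v|<r_j,\ |n\cdot v|<w\vartheta_jr_j\}$ and contains that set scaled by $1/8$. For $j\ge1$ it is a sublevel set of $\mathcal E$. We have
$$cw\vartheta_jr_j^d\le|W_j|\le Cw\vartheta_jr_j^d,\qquad \int_{W_j}\psi_z\,dv\le Cr_j^{d/2}(w\vartheta_j)^{7/8}.\tag{4.14}$$

To prove the second estimate, fix $v_3,\dots,v_d$. Then $v_1+v_2$ is confined to an interval of length $Cw\vartheta_jr_j$. The function $|v_i-z_i|^{-1/2}$ has norm at most $Cr_j^{1/16}$ in $L^{16/9}(-r_j,r_j)$. Young's convolution inequality with exponents $\frac{16}9,\frac{16}9,\frac87$ bounds the integral over $(v_1,v_2)$ by $Cr_j^{1/8}(w\vartheta_jr_j)^{7/8}$. Each remaining coordinate contributes $Cr_j^{1/2}$.

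In particular, $P(0)\le Cw$ and $\Psi(0)\le Cw^{7/8}$. Let $B\ge1$ be a large constant, fixed in Step 3, and take $w$ so small that $Bw\le\varepsilon_0$. Suppose that, for some $T<T_w$,
$$P\le Bw\quad\text{and}\quad\Psi\le\sqrt w\qquad\text{on }[0,T].\tag{4.15}$$
We will improve both bounds by a factor of two. The constants $C$ below do not depend on $B$ or $w$.

Proposition 3.1 applies on $[0,T]$. So does Corollary 3.1, with $\phi=(1-4h)_+$, and it gives
$$G_t\ge cw\ \text{ on }U,\qquad V\ge cw\ \text{ on }[T_0,T].\tag{4.16}$$

*Step 2: a matching upper bound for the gain.* Let $t\ge T_0$. Put $N=f_t(R^c)$ and $H_z=\int_{W^c}\tilde\psi_z\,df_t$. Then
$$Y_z:=\int_{R^c}\psi_z\,df_t\le H_z+\Psi+8^{d/2}N.$$
Outside $R\cup W$ we have $\Gamma_t\ge f_t(R)\ge3/4$. Split the pairs $(x,y)$ in (4.13) according to whether both, one or neither lie in $R$. Lemma 4.2 gives
$$H_z'\le-\tfrac34H_z+CV+CN+C_3NY_z,\qquad G_t(z)\le CV+CN+CY_z^2,$$
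where $C_3$ depends only on $d,M,\lambda,\sigma$.

Decreasing $\eta$ only strengthens the theorem, so we may assume from the start that $4\eta C_3\le1/4$. By (3.2) we then have $C_3N\le1/4$ and $N\le32V$, so
$$H_z'\le-\tfrac12H_z+CV.$$
Thus $H_z\le H$ for all $z\in U$, where $H'=-\frac12H+CV$ and $H(T_0)=C$. This function satisfies $H\le C$ and $\int_s^tH\le C+C\int_s^tV$.

Using (4.15), we get $g\le C(V+H+w)$ for $t\ge T_0$. Before $T_0$ we have $g\le C$. By (3.1),
$$\int_s^tg\le C+CBw\,(t-s)\qquad(0\le s\le t\le T).$$
An integration by parts then shows that, for every $b>0$,
$$\int_0^te^{-b(t-s)}g(s)\,ds\le C+CBw\min\{t,1/b\}.\tag{4.17}$$

*Step 3: the mass in the well.* By (4.13) and symmetry, $\int_W\Gamma_t\,df_t\ge P^2/2$. Hence, for every $b>0$,
$$P'\le Cwg-\tfrac12P^2\le Cwg-bP+\tfrac12b^2.$$
With $b=w\sqrt B$, estimate (4.17) yields $P\le C_4\sqrt B\,w$. We fix $B\ge4C_4^2$, large enough also that $P(0)\le Bw/2$. Then $P\le Bw/2$ on $[0,T]$.

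*Step 4: the density in the well.* Let $j\ge1$ and $p=f_t(W_j)$. By (4.13), (4.14) and (4.16),
$$p'\ge M(b_j^2-p^2),\qquad b_j=cw\,\vartheta_j^{1/2}r_j^{d/2}.$$
Therefore $p(t)\ge b_j\tanh(Mb_jt)$, and $\int_s^tp\ge b_j(t-s)-\log2$.

Outside $W_j$ we have $\Gamma_t\ge p$. Duhamel's formula and (4.17) give, almost everywhere on $U\setminus W_j$,
$$f_t\le K+2\int_0^te^{-b_j(t-s)}g(s)\,ds\le CB\min\{1+t,\ \vartheta_j^{-1/2}r_j^{-d/2}\}.$$
We sum over the shells $W_{j-1}\setminus W_j$ and use (4.14) to obtain
$$\Psi(t)\le CBw^{7/8}\sum_{j\ge1}\vartheta_j^{3/8}\min\{1,(1+t)r_j^{d/2}\}.$$
If $q=4$, then $\vartheta_j=2^{-j/4}$ and the sum is bounded uniformly in $t$. If $q=2$, the sum is at most $C\log(2+t)\le Cw^{-1/3}$. In both cases $\Psi\le CBw^{13/24}\le\frac12\sqrt w$ for small $w$.

By continuity, $P\le Bw/2$ and $\Psi\le\frac12\sqrt w$ on all of $[0,T_w)$. The theorem follows from this, (3.2) and (4.16). ∎

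In [9] the time horizon is fixed by the desired accuracy, and the inverse temperature is then taken large. The double well also fails in this order of limits.

**Corollary 4.1.** *In the setting of Theorem 4.2, fix $w\le w_0$, $f_0\in\mathcal F_K$ and $T<T_w$. For all sufficiently large constant $\beta<\infty$, we have $f_t(\{\mathcal E<1\})\le Bw$ on $[0,T]$ and $J\le\eta$ on $[T_0,T]$.*

*Proof.* Iterating Duhamel's formula expresses $f_t$ as a Wild sum [14]. This is a mixture, over finite $M$-ary trees, of the law of the root, where the leaves are independent samples of $f_0$ and each internal node applies (2.1). The weights of the trees do not depend on $\beta$. The total weight of large trees is small, uniformly for $t\le T$.

Fix a tree, with its leaves and noises. For $\beta=\infty$ there are almost surely no ties, because the inputs of each node are independent and have densities. Since $\mathcal E$ is continuous, the root converges almost surely, as $\beta\to\infty$, to its value for $\beta=\infty$.

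The limit law does not charge $\partial W$. Hence $P$ converges uniformly on $[0,T]$ to its zero-temperature counterpart, which is at most $Bw/2$. So $P\le Bw\le\varepsilon_0$ for large $\beta$, and Proposition 3.1 applies. ∎

**Remark 4.2.** The macroscopic rule of [2] succeeds on all these objectives, by the argument of [9]. In that rule, $\bar v$ is replaced by
$$v_\alpha(t)=\frac{\int ve^{-\alpha\mathcal E}df_t}{\int e^{-\alpha\mathcal E}df_t}.$$
For $r>0$ let $\Delta_r=\inf_{|v|\ge r}\mathcal E>0$. On $[0,T]$ we have
$$f_t(\{\mathcal E<\Delta_r/2\})\ge e^{-T}f_0(\{\mathcal E<\Delta_r/2\})>0,$$
and hence $|v_\alpha|\le r+C_{r,T}\,e^{-\alpha\Delta_r/2}\int|v|\,df_t$. Insert this in (3.3), with $a$ replaced by $0$, and apply Grönwall's inequality. Letting $\alpha\to\infty$ and then $r\to0$ gives
$$\lim_{\alpha\to\infty}\int|v|^2df_t=e^{-(\lambda+\mu)t}\int|v|^2df_0.$$
This rate does not depend on the shape of the well.

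## 5 Conclusions

For Gaussian noise and parameters satisfying (2.2), the global convergence theory of CBO does not extend to the Boltzmann dynamics with a fixed batch size. Infinitely many particles, unlimited time and arbitrary cooling within $\beta\ge1$ guarantee neither optimality nor consensus on smooth objectives. At zero temperature, in dimension at least two, convexity of the global well does not help either. Even for a nondegenerate well, no bound on the convergence time can be polynomial in the condition number. An improvement of the microscopic results of [2] must therefore restrict the parameters or the initial data in terms of the objective.

Our objectives depend on $\lambda,\sigma,M$ and $K$, so convergence for noise that is small in terms of a given objective is not excluded. We make no claim about finite swarms, the Fokker–Planck limit, or rules that combine the microscopic and macroscopic estimates. We also leave open whether the quartic double well traps forever at large finite $\beta$, and whether the quadratic one does so at $\beta=\infty$.
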